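# APPROXIMATE FIXED POINTS OF A LIE GROUP OF OPERATORS: FINITE DETERMINATION AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when finitely many members of an uncountable family of nonexpansive mappings control the approximate fixed points of the whole family. Our families are the continuous representations $\{T_g\}$ of a connected Lie group $G$ on subsets of Hilbert spaces, so their members are isometries. For perfect $G$, we characterize the finite sets $Q\subseteq G$ for which $\|T_gx-x\|\le c\max_{q\in Q}\|T_qx-x\|$ holds locally uniformly in $g$, with $c$ independent of the representation and of $x$. The criterion consists of nonamenability in the noncompact simple quotients, a spectral gap in the compact quotients, and a condition on finite dimensional Euclidean actions. Every perfect connected Lie group has such a set. If $G$ has a nontrivial continuous character, no countable set controls the approximate fixed points in all representations. We apply the results to a perturbed hybrid steepest descent method and to spectral gaps.

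*Key words and phrases.* Approximate fixed points, Property ($\mathscr A$), error bounds, perfect Lie groups, spectral gap, hybrid steepest descent method.

## 1. Introduction

Let $\mathcal T=\{T_\lambda\}$ be a family of nonexpansive mappings on a real Hilbert space $\mathcal H$, with a nonempty set $\operatorname{Fix}(\mathcal T)$ of common fixed points. Given a strongly monotone Lipschitz operator $F$, consider the *variational inequality problem*

$$\text{find } x^*\in\operatorname{Fix}(\mathcal T)\quad\text{such that}\quad\langle Fx^*,z-x^*\rangle\ge0\ \text{ for all } z\in\operatorname{Fix}(\mathcal T).\tag{1.1}$$

For a finite family, it can be solved by the hybrid steepest descent method of Yamada [19]. To reach uncountable families, Sahu, Shi, Wong and Yao [11] run the method with a sequence $\{S_n\}$ of auxiliary mappings. They connect the two families through *Property* ($\mathscr A$): for every bounded sequence $\{x_n\}$,

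$$\|x_n-S_nx_n\|\to0\quad\Longrightarrow\quad\|x_n-T_\lambda x_n\|\to0\ \text{ for all }\lambda.\tag{1.2}$$

They raise the question of how to construct auxiliary mappings for an uncountable family. For a general continuous one-parameter semigroup they use integral means, each of which involves a continuum of members of the family.

An algorithm can evaluate only finitely many members at each step. We therefore ask when (1.2) holds for a finite average whose indices are chosen in advance.

For exact fixed points the corresponding question is easy. By continuity, any set of indices generating a dense subsemigroup suffices, and Suzuki [17] showed that $T_1$ and $T_{\sqrt2}$ suffice for a one-parameter semigroup. Approximate fixed points behave differently, because the orbits of the points $x_n$ need not be equicontinuous. Indeed, no prescribed quadrature can replace the integral means in (1.2); see Example 6.6.

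In this paper we answer the question for families indexed by a connected Lie group $G$ whose commutator subgroup is closed. This includes all simply connected and all linear connected Lie groups. A suitable finite set $Q$ exists exactly when $G$ is *perfect*, that is, when its Lie algebra satisfies $\mathfrak g=[\mathfrak g,\mathfrak g]$.

For perfect $G$ we also identify all such sets. The single mapping

$$S_Q=\frac1{|Q|}\sum_{q\in Q}T_q$$

gives Property ($\mathscr A$) in every continuous representation with a common fixed point if and only if the following conditions hold.

**(Q1)** For each noncompact simple quotient $\mathfrak s$ of $\mathfrak g$, the image of $Q$ under the adjoint action generates a subgroup of $GL(\mathfrak s)$ with nonamenable closure.

**(Q2)** For each compact quotient $K$ of $G$, with left regular representation $\lambda$, there is $\kappa>0$ such that
$$\sum_{q\in Q}\|\lambda(q)f-f\|^2\ge\kappa^2\|f\|^2\quad\text{for all } f\in L^2(K)\text{ with }\textstyle\int f=0 .$$

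**(Q3)** If $G$ acts continuously by isometries on a finite dimensional Euclidean space and $Q$ has a common fixed point, then so does $G$.

In that case we obtain, for every compact $B\subseteq G$, the linear error bound

$$\sup_{g\in B}\|T_gx-x\|\le c_B\max_{q\in Q}\|T_qx-x\|.\tag{1.3}$$

The constant depends only on $G$, $Q$ and $B$. The bound requires neither a fixed point nor a modulus of continuity. For example, two elementary matrices suffice for $SL_d(\mathbb R)$, $d\ge2$, and three rotations suffice for the rigid motions of $\mathbb R^3$.

The closest earlier results come from the theory of spectral gaps.

- For compact $G$, the bound (1.3) amounts to (Q2). Sets satisfying (Q2) in $SU(2)$ and $SO(3)$ are due to Drinfeld [6] and to Lubotzky, Phillips and Sarnak [9]. In a compact simple group, topological generators with algebraic entries satisfy (Q2), by Bourgain and Gamburd [3] and Benoist and de Saxcé [2].
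- Shalom constructed finite Kazhdan sets in Lie groups with property (T) [14, 15]. For simple groups he also studied the restriction of spectral gaps and of cocycles to nonamenable subgroups [15, 16].
- For $\mathbb R^d\rtimes SO(d)$, Lindenstrauss and Varjú [8] proved that a gap for the rotation parts yields a gap, uniform in large $r$, on the sphere of frequencies of radius $r$, provided the motions have no common fixed point. Their constants are more explicit than ours.

Perfectness also governs expansion in finite congruence quotients [12]. To our knowledge, neither the characterization nor the existence of a finite set satisfying (1.3) was known for general perfect Lie groups. Such a group may be amenable, or may have nontrivial representations arbitrarily close to the trivial one, so there is in general no uniform spectral gap to use.

The proof has two main ingredients. In the Euclidean directions, we multiply an approximate fixed vector by the conjugate of a translate of itself, which turns a high frequency into a low one. In the noncompact directions, we localize the vector to a band of frequencies and rescale the group to a two-step nilpotent group. This proves the missing equicontinuity.

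Section 2 lists the known results that we use. Section 3 relates Property ($\mathscr A$) to (1.3) and develops two ways of passing to quotient groups. Section 4 contains the two main ingredients, and Section 5 proves the characterization. Applications and examples are given in Section 6.

## 2. Preliminaries

All groups that we represent are locally compact and second countable. A *representation* of $G$ on a nonempty subset $C$ of a Banach space is a family $\mathcal T=\{T_g:g\in G\}$ of nonexpansive self-mappings of $C$ such that $T_e=I$, $T_{gh}=T_gT_h$, and each map $g\mapsto T_gx$ is continuous. Each $T_g$ is an isometry, since its inverse is nonexpansive.

Unitary representations are strongly continuous and act on separable complex Hilbert spaces. Every continuous positive definite function $\varphi$ with $\varphi(e)=1$ has the form $\varphi(g)=\langle\pi(g)v,v\rangle$, where $\pi$ is a unitary representation and $\|v\|=1$. Then
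$$\|\pi(g)v-v\|^2=2-2\operatorname{Re}\varphi(g).$$

We use standard Lie theory as in [18]. In particular, the radical of a perfect Lie algebra is nilpotent. In a simply connected Lie group, a connected normal Lie subgroup is closed and has simply connected quotient.

**Lemma 2.1** (Schoenberg [13]). *For $t>0$, the kernel $e^{-t\|x-y\|}$ is positive definite on every real space $L^p$ with $1\le p\le2$, and in particular on every Hilbert space.*

**Lemma 2.2** (Haagerup [7]). *Let $\alpha$ be a $\sigma$-weakly continuous action of $G$ on a von Neumann algebra $\mathcal M$ with separable predual. There are a unitary representation $\rho$ of $G$, trivial on $\ker\alpha$, and a unit vector $\xi_\omega$ for each normal state $\omega$, such that $\rho(g)\xi_\omega=\xi_{\omega\circ\alpha_g^{-1}}$ and*
$$\|\xi_\omega-\xi_{\omega'}\|^2\le\|\omega-\omega'\|\le2\|\xi_\omega-\xi_{\omega'}\|.$$

**Lemma 2.3** (Furstenberg; see [20, Corollary 3.2.2]). *Let $\nu$ be a probability measure on the projective space $\mathbb P(W)$ of a finite dimensional real vector space. Either its stabilizer in $PGL(W)$ is compact, or some proper subspace $W'$ with $\nu(\mathbb P(W'))>0$ has a finite orbit under the stabilizer.*

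**Lemma 2.4** (see [1, Appendices F and G]). *A group $H$ is amenable if and only if its regular representation has a sequence of unit vectors that is asymptotically invariant, uniformly on compact sets. These vectors can be taken nonnegative, continuous and compactly supported. If $A$ is a closed amenable subgroup of any $H$, then $L^2(H)$ contains an asymptotically $A$-invariant sequence of unit vectors.*

Compact groups and solvable groups are amenable. Amenability passes to closed subgroups and to extensions, and from a dense subgroup to the whole group. A connected noncompact simple Lie group with trivial center is not amenable.

**Lemma 2.5** (see [6, 9]). *Some finite subset of $SU(2)$ satisfies (Q2). In $SO(3)$, the three rotations through the angle $\arccos(-3/5)$ about the coordinate axes satisfy (Q2).*

By the Peter–Weyl theorem, (Q2) implies that for every unitary representation $\pi$ of $K$,

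$$\sum_{q\in Q}\|\pi(q)v-v\|^2\ge\kappa^2\operatorname{dist}\big(v,\operatorname{Fix}\pi(K)\big)^2.\tag{2.1}$$

Note also that (Q1)–(Q3) are inherited by the image of $Q$ in a quotient of $G$.

## 3. Property ($\mathscr A$) and determining sets

### 3.1. Stabilizers in the power space

**Definition 3.1.** A *test sequence* for $G$ is a sequence $\mathbf v=(\pi_n,v_n)$ of unitary representations with unit vectors. We write
$$\ell_n(g)=\|\pi_n(g)v_n-v_n\|,\qquad\Sigma(\mathbf v)=\{g\in G:\ell_n(g)\to0\}.$$
A set $Q\subseteq G$ is *determining* if $Q\subseteq\Sigma(\mathbf v)$ implies $\Sigma(\mathbf v)=G$ for every test sequence $\mathbf v$.

The functions $\ell_n$ are symmetric and subadditive, so $\Sigma(\mathbf v)$ is a subgroup. If $\mathcal H$ is the space of $\bigoplus_n\pi_n$, then $\Sigma(\mathbf v)$ is the stabilizer of $[v_n]$ in the power space $\ell_\infty(\mathcal H)/c_0(\mathcal H)$ of [11]. It need not be closed.

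**Lemma 3.2.** *If $\ell_n\to0$ pointwise on a closed subgroup $H$, then the convergence is uniform on compact subsets of $H$.*

*Proof.* Let $B\subseteq H$ be compact, and let $U$ be a compact neighborhood of $e$ in $H$. Integrate $\ell_n(g)\le\ell_n(gh)+\ell_n(h)$ over $h\in U$ with respect to left Haar measure. This gives

$$|U|\sup_{B}\ell_n\le\int_{BU}\ell_n+\int_U\ell_n.\tag{3.1}$$

The right side tends to zero by dominated convergence. □

### 3.2. Property ($\mathscr A$) and error bounds

The qualitative property implies a linear estimate. We use Schoenberg's kernel as in the Delorme–Guichardet theorem [1, Section 2.12].

**Proposition 3.3.** *Let $Q$ be a nonempty finite subset of a connected Lie group $G$. The following are equivalent.*

(a) *$Q$ is determining.*

(b) *For each compact $B\subseteq G$ there is a constant $c_B$ such that (1.3) holds for every representation of $G$ on a subset $C$ of a Hilbert space, or of a real space $L^p$ with $1\le p\le2$, and every $x\in C$.*

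(c) *Every representation of $G$ on a closed convex subset of a Hilbert space, with a common fixed point, has Property ($\mathscr A$) with respect to the constant sequence $S_n=S_Q$.*

*Moreover, every countable determining set contains a finite one.*

*Proof.* Let $Q$ be determining and at most countable. Write it as an increasing union of nonempty finite sets $Q_n$, and fix a compact neighborhood $U$ of $e$. We claim that, for some $n$,

$$\sup_{g\in U}\|T_gx-x\|\le n\max_{q\in Q_n}\|T_qx-x\|\tag{3.2}$$

for all $\mathcal T$ and $x$ as in (b).

Otherwise, for each $n$ there is a displacement function $d_n(g)=\|T^{(n)}_gx_n-x_n\|$ with $\max_Ud_n>n\max_{Q_n}d_n$. By Lemma 2.1,
$$\varphi_n=\exp\big(-d_n/\max\nolimits_Ud_n\big)$$
is a continuous positive definite function on $G$. We have $\varphi_n\to1$ on $Q$, and hence on $G$. Since $\min_U\varphi_n=e^{-1}$, this contradicts Lemma 3.2.

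Every compact set lies in a power of $U$. Thus (3.2) and subadditivity prove (a) ⇒ (b), as well as the last assertion.

Next, let $z$ be a common fixed point of a representation in a Hilbert space. Since $\|T_qx-z\|=\|x-z\|$,

$$\frac1{|Q|}\sum_{q\in Q}\|T_qx-x\|^2=2\langle x-S_Qx,\,x-z\rangle.\tag{3.3}$$

This gives (b) ⇒ (c). For (c) ⇒ (a), apply (c) to $\bigoplus_n\pi_n$, regarded as a real representation, and to $x_n=v_n$. □

### 3.3. Passing to quotient groups

Our first construction removes an abelian normal subgroup and retains information about commutators. It is a version of Serre's argument for central extensions [1, Section 1.7]; see also [5].

**Lemma 3.4.** *Let $V$ be a closed abelian normal subgroup of $G$. Let $\pi$ be a unitary representation with a unit vector $v$, and put $\ell(g)=\|\pi(g)v-v\|$. There is a unitary representation $\rho$ of $G$, trivial on $V$, with a unit vector $w$ such that $\ell'(g)=\|\rho(g)w-w\|$ has the following properties.*

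(a) *$\ell'(g)^2\le2\ell(g)$ for all $g\in G$.*

(b) *If $g$ and $h$ centralize $V$, then $\ell(g^{-1}h^{-1}gh)\le3\ell'(g)^{1/2}+3\ell'(h)^{1/2}$.*

*Proof.* Let $\mathcal A=\pi(V)''$ and $\mathcal M=\pi(V)'$. The group $G$ acts on $\mathcal M$ by conjugation, and $V$ acts trivially. Let $\omega_u$ denote the state on $\mathcal M$ given by a unit vector $u$. Take $\rho$ from Lemma 2.2 and put $w=\xi_{\omega_v}$. Then
$$\ell'(g)^2\le\|\omega_{\pi(g)v}-\omega_v\|\le2\min\{\ell(g),\ell'(g)\},$$
which proves (a).

Let $P\in\mathcal M$ be the projection onto $\overline{\mathcal Av}$, and put $\eta_g=\|(I-P)\pi(g)v\|$. Since $\omega_v(I-P)=0$, we have $\eta_g^2\le2\ell'(g)$.

The abelian algebra $\mathcal A$ has a cyclic vector in the range of $P$, so its restriction to that range is maximal abelian. If $g$ centralizes $V$, then $P\pi(g)P$ commutes with $\mathcal A$. Hence $P\pi(g)v=a_gv$ for some $a_g\in\mathcal A$ with $\|a_g\|\le1$.

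For two such elements $g$ and $h$,
$$\|\pi(gh)v-a_ha_gv\|\le\|\pi(g)(\pi(h)v-a_hv)\|+\|a_h(\pi(g)v-a_gv)\|\le\eta_h+\eta_g.$$
As $a_ga_h=a_ha_g$, it follows that $\|\pi(gh)v-\pi(hg)v\|\le2\eta_g+2\eta_h$. This gives (b). □

An approximate fixed point of a normal subgroup need not be near an exact one. The second construction overcomes this when the quotient is amenable.

**Lemma 3.5.** *Let $N$ be a closed normal subgroup of a Lie group $G$, with $G/N$ amenable. If $N\subseteq\Sigma(\mathbf v)$, there is a test sequence $\mathbf w$ whose representations are trivial on $N$ and which satisfies $\Sigma(\mathbf w)=\Sigma(\mathbf v)$.*

*Proof.* Give $H=G/N$ a right Haar measure, and write $\bar g$ for the image of $g$. Choose a Borel section $s:H\to G$ that maps compact sets to relatively compact sets. By Lemma 2.4 there are nonnegative $f_j\in C_c(H)$ with $\|f_j\|_2=1$ and
$$\int f_j(y\bar g)f_j(y)\,dy\to1\quad\text{for all } g.$$

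Let $\rho_n$ be right translation on $L^2(H;\mathcal H_n)$, where $\mathcal H_n$ is the space of $\pi_n$. Put
$$w_{n,j}(y)=f_j(y)\pi_n(s(y))v_n,\qquad\varphi_n(g)=\langle\pi_n(g)v_n,v_n\rangle.$$
With $b(y,g)=g^{-1}s(y)^{-1}s(y\bar g)\in N$, we have
$$\langle\rho_n(g)w_{n,j},w_{n,j}\rangle=\int f_j(y\bar g)f_j(y)\,\varphi_n\big(g\,b(y,g)\big)\,dy.$$

Let $B_j$ be increasing compact sets with union $G$. For $g\in B_j$ and $y\in\operatorname{supp}f_j$, the elements $b(y,g)$ lie in a compact set $D_j\subseteq N$. By Lemma 3.2, we can let $j(n)\to\infty$ so slowly that $\sup_{D_{j(n)}}\ell_n\to0$. Put $w_n=w_{n,j(n)}$. Since $|\varphi_n(gb)-\varphi_n(g)|\le\ell_n(b)$, we obtain
$$\langle\rho_n(g)w_n,w_n\rangle-\varphi_n(g)\to0\quad\text{for every } g\in G.$$
Thus $\mathbf w=(\rho_n,w_n)$ has the required property. □

## 4. Approximate fixed points of a finite subfamily and their properties

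### 4.1. Groups of Euclidean motions

Estimate (4.1) below extends the qualitative content of the theorem of Lindenstrauss and Varjú [8], for finitely supported measures. We prove it directly.

**Proposition 4.1.** *Let a compact connected Lie group $K$ act orthogonally on a finite dimensional Euclidean space $V$ without nonzero fixed vectors. Every finite subset $Q$ of $G=V\rtimes K$ satisfying (Q2) and (Q3) is determining.*

*Proof.* Write $g=b_gk_g$ with $b_g\in V$ and $k_g\in K$. For $\xi\in V$, define a $K$-equivariant linear map $J_\xi:V\to L^2(K)$ and a unitary representation $\rho_\xi$ of $G$ on $L^2(K)$ by
$$(J_\xi b)(k)=\langle k\xi,b\rangle,\qquad\rho_\xi(g)f=e^{iJ_\xi b_g}\,\lambda(k_g)f.$$
Put $\mathcal E_\xi(f)=\big(\sum_{q\in Q}\|\rho_\xi(q)f-f\|^2\big)^{1/2}$. We first show that, for some $c>0$,

$$\mathcal E_\xi(f)\ge c\min\{1,|\xi|\}\,\|f\|\qquad\text{for all }\xi\in V,\ f\in L^2(K).\tag{4.1}$$

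We may take $\|f\|=1$.

*Step 1: low frequencies.* Consider the seminorm on $V$ given by
$$\sigma(\xi)=\inf_{u\in L^2(K)}\Big(\sum_{q\in Q}\|J_\xi b_q+\lambda(k_q)u-u\|^2\Big)^{1/2}.$$
By (Q2), the map $u\mapsto(\lambda(k_q)u-u)_{q\in Q}$ has closed range, so the infimum is attained.

Suppose $\sigma(\xi)=0$. Project the real part of a minimizer orthogonally onto $J_\xi V$. The result is a common fixed point of $Q$ for the isometric action $g\cdot y=J_\xi b_g+\lambda(k_g)y$ on $J_\xi V$. By (Q3), $G$ has a fixed point. Since $V$ acts by translations, $J_\xi V=0$, and so $\xi=0$. Therefore $\sigma$ is a norm, and $\sigma(\xi)\ge c_0|\xi|$ for some $c_0>0$.

Now suppose $\mathcal E_\xi(f)\le|\xi|$. Write $f=a+f_1$ with $a=\int f$. Since $\|\rho_\xi(q)-\rho_0(q)\|=O(|\xi|)$, condition (Q2) gives $\|f_1\|=O(|\xi|)$. Thus $|a|\ge1/2$ for small $\xi$, and
$$\rho_\xi(q)f-f=iaJ_\xi b_q+\lambda(k_q)f_1-f_1+O(|\xi|^2)\quad\text{in }L^2(K).$$
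It follows that $\mathcal E_\xi(f)\ge\sigma(\xi)/2-O(|\xi|^2)$, with constants independent of $f$. Hence there are $t_0,c_1\in(0,1]$ such that, for every unit vector $f$,

$$\mathcal E_\xi(f)\ge c_1|\xi|\qquad\text{whenever }|\xi|\le t_0.\tag{4.2}$$

*Step 2: high frequencies.* Let $|\xi|>t_0$ and put $\varepsilon=\mathcal E_\xi(f)$. Then $\mathcal E_0(|f|)\le\varepsilon$. By (Q2), $|f|$ is within $\varepsilon/\kappa$ of its mean in $L^2(K)$, and hence within $2\varepsilon/\kappa$ of the constant $1$.

Put $u=f/|f|$, with $u=1$ where $f=0$. Then $\|u-f\|\le2\varepsilon/\kappa$, so
$$\mathcal E_\xi(u)\le\big(1+4|Q|^{1/2}/\kappa\big)\varepsilon.$$

There are no nonzero fixed vectors in $V$, so $\int_K|h\xi-\xi|^2dh=2|\xi|^2$. As $K$ is connected, some $h\in K$ satisfies $|h\xi-\xi|=t_0$. Define
$$u^\#(k)=u(kh)\overline{u(k)}.$$
The definition of $\rho_\xi$ gives
$$\big(\rho_{h\xi-\xi}(q)u^\#\big)(k)=\big(\rho_\xi(q)u\big)(kh)\;\overline{\big(\rho_\xi(q)u\big)(k)}.$$
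All these functions have modulus one. By the right invariance of Haar measure and (4.2),
$$c_1t_0\le\mathcal E_{h\xi-\xi}(u^\#)\le2\mathcal E_\xi(u).$$
So $\varepsilon$ is bounded below independently of $\xi$ and $f$. This proves (4.1).

*Step 3: arbitrary representations.* Let $\pi$ be a unitary representation of $G$ and let $v$ be a vector. By the spectral theorem, we may assume that the space is $L^2(\Omega)$ and that $\pi(b)$, for $b\in V$, is multiplication by $e^{i\langle\xi(\omega),b\rangle}$.

Put $f_\omega(k)=(\pi(k)^{-1}v)(\omega)$, using a jointly measurable version. For each $g$,
$$(\pi(k)^{-1}\pi(g)v)(\omega)=(\rho_{\xi(\omega)}(g)f_\omega)(k)$$
almost everywhere. By Fubini's theorem,
$$\|\pi(g)v-v\|^2=\int_\Omega\|\rho_{\xi(\omega)}(g)f_\omega-f_\omega\|^2\,d\omega.$$
For $b\in V$ we have $\|\rho_\xi(b)-I\|\le\min\{2,|b||\xi|\}$. Hence (4.1) yields
$$\|\pi(b)v-v\|^2\le c^{-2}\max\{4,|b|^2\}\sum_{q\in Q}\|\pi(q)v-v\|^2.$$

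Consequently $Q\subseteq\Sigma(\mathbf v)$ implies $V\subseteq\Sigma(\mathbf v)$. Then every $k_q$ lies in $\Sigma(\mathbf v)$, and (2.1) gives $K\subseteq\Sigma(\mathbf v)$. □

### 4.2. Equicontinuity

Let $\mathfrak m\ne0$ and $\mathfrak z$ be finite dimensional real vector spaces. Let $\beta:\mathfrak m\times\mathfrak m\to\mathfrak z$ be an alternating bilinear map whose values span $\mathfrak z$. Denote by $\mathcal N$ the group $\mathfrak m\oplus\mathfrak z$ with the product

$$(X+Z)*(X'+Z')=X+X'+Z+Z'+\tfrac12\beta(X,X').\tag{4.3}$$

The next lemma follows the usual proofs of relative property (T); compare [4, 5].

**Lemma 4.2.** *Let a countable discrete group $\Phi$ act on $\mathcal N$ by linear automorphisms preserving $\mathfrak m$ and $\mathfrak z$. Suppose it preserves no probability measure on $\mathbb P(\mathfrak m^*)$. If $\mathbf v$ is a test sequence for $\mathcal N\rtimes\Phi$ with $\Phi\subseteq\Sigma(\mathbf v)$, then $\sup_{\mathcal N}\ell_n\to0$.*

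*Proof.* First let $\mathfrak z=0$, and let $\nu_n$ be the spectral measure of $v_n$ on $\mathfrak m^*$. For $\gamma\in\Phi$, we have $\|\gamma\nu_n-\nu_n\|\le2\ell_n(\gamma)\to0$ in total variation.

Suppose $\nu_n(\mathfrak m^*\setminus\{0\})$ stays away from zero along a subsequence. Restrict these measures to $\mathfrak m^*\setminus\{0\}$, normalize them, and project them to $\mathbb P(\mathfrak m^*)$. Any weak\* cluster point is invariant, which is impossible. Hence $\nu_n(\{0\})\to1$, and the assertion follows.

In general, apply Lemma 3.4 with $V=\mathfrak z$. By the first case, $\sup_{\mathcal N}\ell'_n\to0$. Each element of $\mathfrak z$ is a product of at most $\dim\mathfrak z$ commutators, so Lemma 3.4(b) gives $\sup_{\mathfrak z}\ell_n\to0$.

The projection $v_n'$ of $v_n$ onto the $\mathfrak z$-fixed vectors lies in the closed convex hull of $\pi_n(\mathfrak z)v_n$. Therefore $\|v_n-v_n'\|\to0$. Apply the first case to the normalized vectors $v_n'$. □

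**Proposition 4.3.** *Let $\mathbf v$ be a test sequence for a Lie group $G$, and let $Q_0\subseteq\Sigma(\mathbf v)$ be finite. Let $\mathfrak m\ne0$ be an $\operatorname{Ad}Q_0$-invariant subspace of $\mathfrak g$ such that*

- *$\mathfrak n=\mathfrak m+[\mathfrak m,\mathfrak m]$ is a subalgebra, and*
- *$Q_0$ preserves no probability measure on $\mathbb P(\mathfrak m^*)$.*

*Then*

$$\lim_{X\to0,\ X\in\mathfrak m}\ \limsup_{n\to\infty}\ \ell_n(\exp X)=0.\tag{4.4}$$

*Proof.* *Step 1: rescaling.* We use the simplest case of nilpotent approximation; see [10]. Choose $X_j,X_j'\in\mathfrak m$ so that the brackets $Z_j=[X_j,X_j']$, $1\le j\le d$, form a basis of a complement $\mathfrak z$ of $\mathfrak m$ in $\mathfrak n$. Fix an inner product with $\mathfrak m\perp\mathfrak z$. Let $\beta(X,X')$ be the $\mathfrak z$-component of $[X,X']$, and let $\mathcal N$ be the group (4.3).

For $r>0$, put
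$$\delta_r(X+Z)=rX+r^2Z,\qquad e_r(Y)=\exp(\delta_rY).$$
For $Y,Y'$ in a bounded subset of $\mathfrak n$ and small $r$, the Campbell–Hausdorff formula gives
$$e_r(Y)e_r(Y')=e_r(Y*_rY').$$
The map $(r,Y,Y')\mapsto Y*_rY'$ extends analytically to $r=0$, where it equals (4.3).

Let $\Phi$ be the free group on $Q_0$. We use the same letter for an element of $\Phi$ and its image in $G$. Then
$$\gamma e_r(Y)\gamma^{-1}=e_r\big(\delta_r^{-1}(\operatorname{Ad}\gamma)\delta_rY\big).$$
Since $\operatorname{Ad}\gamma$ preserves $\mathfrak m$, the operator $\delta_r^{-1}(\operatorname{Ad}\gamma)\delta_r$ converges to the block diagonal part of $\operatorname{Ad}\gamma|_{\mathfrak n}$ as $r\to0$. These limits define an action of $\Phi$ on $\mathcal N$ to which Lemma 4.2 applies.

Define $\theta_r:\mathcal N\rtimes\Phi\to G$ by $\theta_r(Y,\gamma)=e_r(Y)\gamma$. The preceding formulas show that, for fixed $a,b\in\mathcal N\rtimes\Phi$,

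$$\theta_r(a)\theta_r(b)=\theta_r(ab)\,e_r(Y_r),\qquad\text{where } Y_r\to0\text{ as }r\to0.\tag{4.5}$$

*Step 2: a frequency operator.* Let $\pi$ be a unitary representation of $G$, and let $\{E_i\}$ be an orthonormal basis of $\mathfrak m$. The closure of the quadratic form
$$\|u\|^2+\sum_i\|d\pi(E_i)u\|^2,$$
initially defined on smooth vectors, equals $\|\Lambda u\|^2$ for a self-adjoint operator $\Lambda\ge I$. Fix a smooth probability density $\phi$ supported in the unit ball of $\mathfrak n$, and put
$$A_r=\int\phi(Y)\pi(e_r(Y))\,dY.$$
We claim that there are $c\ge1$ and $r_0\in(0,1]$, independent of $\pi$, such that for $u\in\operatorname{dom}\Lambda$ and $0<r\le r_0$,

$$\|\pi(\exp X)u-u\|\le|X|\,\|\Lambda u\|\qquad(X\in\mathfrak m),\tag{4.6}$$

$$\|\Lambda\pi(q)^{\pm1}u\|\le c\|\Lambda u\|\qquad(q\in Q_0),\tag{4.7}$$

$$\|\pi(e_r(Y))u-u\|\le c\,r|Y|^{1/2}\|\Lambda u\|\qquad(Y\in\mathfrak n,\ |Y|\le1),\tag{4.8}$$

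$$\|\Lambda A_r\|\le c/r.\tag{4.9}$$

It suffices to check these on smooth vectors. Estimate (4.6) follows by integration along $\exp tX$. Estimate (4.7) follows from the invariance of $\mathfrak m$.

For (4.8), write $(a,b)=a^{-1}b^{-1}ab$. For $Y=X+\sum_jt_jZ_j$, compute the product
$$e_r(X)\prod_{j=1}^d\big(e_r(t_jX_j),e_r(X_j')\big)=e_r(\Psi_r(Y))$$
by means of $*_r$. As $r\to0$, the continuous maps $\Psi_r$ converge to the identity uniformly on $\{|Y|\le2\}$.

For small $r$ and any $|Y_0|\le1$, the map $Y\mapsto Y_0+Y-\Psi_r(Y)$ therefore preserves this ball. By Brouwer's theorem, $Y_0=\Psi_r(Y)$ for some $|Y|\le2$. So $e_r(Y_0)$ is a product of $4d+1$ exponentials of vectors in $\mathfrak m$ of length $O(r)$. By (4.6) and subadditivity,
$$\|\pi(e_r(Y_0))u-u\|\le cr\|\Lambda u\|.$$
To obtain (4.8) for $Y\ne0$, put $s=|Y|^{1/2}$ and note that $e_r(Y)=e_{rs}(\delta_s^{-1}Y)$ with $|\delta_s^{-1}Y|\le1$.

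For (4.9), observe that
$$\pi(\exp rsE_i)A_r=\int\phi(Y)\,\pi\big(e_r(sE_i*_rY)\big)\,dY.$$
The change of variables $Y\mapsto sE_i*_rY$ is smooth in $(r,s,Y)$ up to $r=0$, and it is the identity for $s=0$. It therefore changes the density $\phi$ by $O(|s|)$ in $L^1$, uniformly in small $r$. Dividing by $rs$ and letting $s\to0$ gives $\|d\pi(E_i)A_ru\|\le O(1/r)\|u\|$, and (4.9) follows.

*Step 3: localization.* Suppose that (4.4) fails. Let $\Lambda$ be the operator attached to $\pi_n$, and let $P_k$ be its spectral projection for $[2^k,2^{k+1})$, $k\in\mathbb Z$. We suppress the index $n$ on these operators. By (4.6), for every $m$,
$$\ell_n(\exp X)\le2^m|X|+2\Big\|\sum_{k\ge m}P_kv_n\Big\|.$$
After passing to a subsequence and relabeling, we thus have some $\eta>0$ with

$$\Big\|\sum_{k\ge n}P_kv_n\Big\|\ge\eta\quad\text{for all }n.\tag{4.10}$$

Let $U=\pi_n(q)$ with $q\in Q_0$. Applying (4.7) to $U$ and $U^*$ gives $\|P_jUP_k\|\le2c\,2^{-|j-k|}$. Hence
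$$U=\sum_{s\in\mathbb Z}U_s,\qquad U_s=\sum_kP_{k+s}UP_k,\qquad\|U_s\|\le2c\,2^{-|s|}.$$

Fix an integer $M\ge1$ and put $\Pi_m=P_m+\dots+P_{m+M-1}$. We have $\Pi_mU_s=U_s\Pi_{m-s}$, and for every vector $u$,
$$\sum_m\|\Pi_mu\|^2=M\|u\|^2,\qquad\sum_m\|(\Pi_m-\Pi_{m-s})u\|^2\le2|s|\,\|u\|^2.$$
Write
$$U\Pi_mv_n-\Pi_mv_n=\sum_sU_s(\Pi_m-\Pi_{m-s})v_n+\Pi_m(Uv_n-v_n).$$
By Minkowski's inequality,
$$\Big(\sum_m\|U\Pi_mv_n-\Pi_mv_n\|^2\Big)^{1/2}\le\sum_s2c\,2^{-|s|}\sqrt{2|s|}+\sqrt M\,\ell_n(q).$$
Thus there is a constant $c'$, independent of $M$, such that for all large $n$,
$$\sum_m\sum_{q\in Q_0}\|\pi_n(q)\Pi_mv_n-\Pi_mv_n\|^2\le c'.$$

On the other hand, (4.10) gives $\sum_{m>n-M}\|\Pi_mv_n\|^2\ge M\eta^2$. We can therefore choose $m_n>n-M$ with $\Pi_{m_n}v_n\ne0$ such that the unit vector $w_n=\Pi_{m_n}v_n/\|\Pi_{m_n}v_n\|$ satisfies

$$\sum_{q\in Q_0}\|\pi_n(q)w_n-w_n\|^2\le\frac{c'}{M\eta^2},\qquad\|\Lambda w_n\|\le2^{m_n+M},\qquad\|\Lambda^{-1}w_n\|\le2^{-m_n}.\tag{4.11}$$

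*Step 4: passage to the limit.* Keep $M$ fixed and put $r_n=2c\,2^{-m_n}$, so that $r_n\to0$. By (4.8) and (4.11), for large $n$,

$$\|\pi_n(e_{r_n}(Y))w_n-w_n\|\le2^{M+1}c^2|Y|^{1/2}\qquad(|Y|\le1).\tag{4.12}$$

By (4.9) and (4.11),
$$|\langle A_{r_n}w_n,w_n\rangle|\le\|\Lambda A_{r_n}\|\,\|\Lambda^{-1}w_n\|\le\tfrac12.$$
So there is $Y_n$ in the unit ball with $\operatorname{Re}\langle\pi_n(e_{r_n}(Y_n))w_n,w_n\rangle\le1/2$.

Take limits along a free ultrafilter $\mathcal U$, and put
$$\varphi(a)=\lim_{\mathcal U}\langle\pi_n(\theta_{r_n}(a))w_n,w_n\rangle,\qquad Y_\infty=\lim_{\mathcal U}Y_n.$$
By (4.5) and (4.12),
$$\varphi(a^{-1}b)=\lim_{\mathcal U}\langle\pi_n(\theta_{r_n}(b))w_n,\ \pi_n(\theta_{r_n}(a))w_n\rangle.$$
Hence $\varphi$ is positive definite on $\mathcal N\rtimes\Phi$. By (4.12) it is continuous at the identity, and so everywhere.

Moreover, $e_{r_n}(Y_n)=e_{r_n}(Y_\infty)e_{r_n}(Y_n')$ with $Y_n'\to0$ along $\mathcal U$. Using (4.12) again, we get $\operatorname{Re}\varphi(Y_\infty)\le1/2$.

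For every $M$, we have obtained a unitary representation $\rho_M$ of $\mathcal N\rtimes\Phi$ and a unit vector $u_M$ with
$$\sum_{q\in Q_0}\|\rho_M(q)u_M-u_M\|^2\le\frac{c'}{M\eta^2},\qquad\sup_{Y\in\mathcal N}\|\rho_M(Y)u_M-u_M\|\ge1.$$
Letting $M\to\infty$ contradicts Lemma 4.2. □

### 4.3. The noncompact part

**Proposition 4.4.** *Let $G$ be a simply connected Lie group, and let a finite set $Q\subseteq\Sigma(\mathbf v)$ satisfy (Q1). Then $\Sigma(\mathbf v)$ contains a closed connected normal subgroup $N$ such that the Lie algebra of $G/N$ has no noncompact simple quotient.*

*Proof.* Let $\Gamma$ be the group generated by $Q$. Pass to the finite index normal subgroup that $\operatorname{Ad}$ maps into the identity component of the complex Zariski closure of $\operatorname{Ad}\Gamma$. Then follow its derived series until the dimension of the Zariski closure stabilizes. We obtain a normal subgroup $\Delta$ of $\Gamma$ such that $\Gamma/\Delta$ is virtually solvable and the Zariski closure $\mathbf H$ of $\operatorname{Ad}\Delta$ is connected and perfect.

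For $\gamma\in\Delta$, decompose
$$\mathfrak g=\mathfrak g_\gamma^-\oplus\mathfrak g_\gamma^0\oplus\mathfrak g_\gamma^+$$
into the generalized eigenspaces of $\operatorname{Ad}\gamma$ for eigenvalues of modulus less than, equal to, and greater than one. Put
$$\mathfrak m_\gamma=\mathfrak g_\gamma^-+\mathfrak g_\gamma^+,\qquad\mathfrak n_\gamma=\mathfrak m_\gamma+[\mathfrak m_\gamma,\mathfrak m_\gamma].$$
Since $[\mathfrak g_\gamma^0,\mathfrak m_\gamma]\subseteq\mathfrak m_\gamma$, both $[\mathfrak g_\gamma^0,\mathfrak n_\gamma]$ and $[\mathfrak m_\gamma,\mathfrak g]$ lie in $\mathfrak n_\gamma$. So $\mathfrak n_\gamma$ is an ideal.

The space $\mathfrak m=\sum_{\gamma\in\Delta}\mathfrak m_\gamma$ is $\Delta$-invariant, and
$$\mathfrak n:=\sum_{\gamma\in\Delta}\mathfrak n_\gamma=\mathfrak m+[\mathfrak m,\mathfrak m]$$
is an ideal. Let $N$ be the corresponding closed connected normal subgroup. We first show that $N\subseteq\Sigma(\mathbf v)$, and for this we may assume $\mathfrak m\ne0$.

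Suppose that $\Delta$ preserves a probability measure $\nu$ on $\mathbb P(\mathfrak m^*)$. Choose a $\Delta$-invariant subspace $W\subseteq\mathfrak m^*$ of least dimension with $\nu(\mathbb P(W))>0$. Since $\mathbf H$ is connected, any subspace with a finite $\Delta$-orbit is invariant. Lemma 2.3 then shows that $\Delta$ has relatively compact image in $PGL(W)$. Since $\mathbf H$ is perfect, the determinant on $W$ is trivial, so the image is bounded in $GL(W)$.

For $\xi\in W$ and $X\in\mathfrak g_\gamma^-$, it follows that
$$\xi(X)=(\gamma^k\xi)\big((\operatorname{Ad}\gamma)^kX\big)\to0\quad\text{as }k\to\infty.$$
As $\mathfrak g_\gamma^+=\mathfrak g_{\gamma^{-1}}^-$, such vectors $X$ span $\mathfrak m$. Thus $W=0$, a contradiction.

By weak\* compactness, some finite subset $Q_0\subseteq\Delta$ already preserves no probability measure on $\mathbb P(\mathfrak m^*)$. Hence Proposition 4.3 applies. We now use Mautner's argument. For $X\in\mathfrak g_\gamma^-$,
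$$\ell_n(\exp X)\le\ell_n\big(\exp((\operatorname{Ad}\gamma)^kX)\big)+2k\,\ell_n(\gamma).$$
Let $n\to\infty$ and then $k\to\infty$. By (4.4), $\exp X\in\Sigma(\mathbf v)$. These one-parameter subgroups generate $N$, so $N\subseteq\Sigma(\mathbf v)$.

Finally, suppose $\mathfrak s$ is a noncompact simple quotient of $\mathfrak g/\mathfrak n$. Every element of $\Delta$ has only eigenvalues of modulus one on $\mathfrak s$. On each irreducible $\Delta$-subquotient of $\mathfrak s_{\mathbb C}$, the image of $\Delta$ has bounded traces and, by Burnside's theorem, spans the full matrix algebra. It is therefore bounded.

So $\Delta$ acts on $\mathfrak s_{\mathbb C}$ within a block triangular group with compact diagonal blocks, and its image has amenable closure. Since $\Gamma/\Delta$ is virtually solvable, the same holds for $\Gamma$. This contradicts (Q1). □

## 5. Characterization of the determining sets

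**Theorem 5.1.** *Let $G$ be a perfect connected Lie group, and let $Q\subseteq G$ be finite and nonempty. The following are equivalent.*

(a) *Every representation of $G$ on a closed convex subset of a Hilbert space, with a common fixed point, has Property ($\mathscr A$) with respect to $S_Q$.*

(b) *For each compact $B\subseteq G$ there is a constant $c_B$ such that*
$$\sup_{g\in B}\|T_gx-x\|\le c_B\max_{q\in Q}\|T_qx-x\|,\qquad x\in C,$$
*for every representation of $G$ on a subset $C$ of a Hilbert space, or of a real space $L^p$ with $1\le p\le2$.*

(c) *$Q$ satisfies (Q1), (Q2) and (Q3).*

*Proof.* By Proposition 3.3, each of (a) and (b) says that $Q$ is determining.

*Necessity.* Suppose $Q$ is determining. If (Q1) fails for $\mathfrak s$, let $H$ be the image of $G$ in $GL(\mathfrak s)$. It is a closed noncompact simple group with trivial center. By Lemma 2.4, $L^2(H)$ contains an asymptotically $Q$-invariant sequence of unit vectors. By Lemma 3.2, this sequence is asymptotically invariant uniformly on compact subsets of $H$. Then $H$ is amenable, which is false.

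If (Q2) fails, we similarly obtain unit vectors $f_n\in L^2(K)$ of mean zero with $\sup_{k\in K}\|\lambda(k)f_n-f_n\|\to0$. This contradicts $\int_K\lambda(k)f_n\,dk=0$. Condition (Q3) follows directly from (b).

*Sufficiency.* Suppose that (c) holds.

*Case 1: $G$ is simply connected and $\mathfrak g$ has no noncompact simple quotient.* By the Levi decomposition, $G=R\rtimes K$, where $K$ is compact and connected and $R$ is simply connected and nilpotent. In particular, $G$ and its quotients are amenable. We use induction on $\dim R$.

If $R$ is abelian, perfectness implies that $K$ fixes no nonzero vector of $R$. Then Proposition 4.1 applies.

Otherwise, let $V$ be the last nontrivial term of the lower central series of $R$. It is a closed connected normal subgroup of $G$, central in $R$ and contained in $[R,R]$. By induction, the image of $Q$ is determining in $G/V$.

Let $Q\subseteq\Sigma(\mathbf v)$, and apply Lemma 3.4 to each term of $\mathbf v$. By part (a) of that lemma, $\ell_n'\to0$ on $Q$, and hence on $G$. By part (b), all commutators of elements of $R$ lie in $\Sigma(\mathbf v)$. Thus $V\subseteq\Sigma(\mathbf v)$. Lemma 3.5 now replaces $\mathbf v$ by a test sequence that is trivial on $V$ and has the same stabilizer. A second use of the induction hypothesis gives $\Sigma(\mathbf v)=G$.

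*Case 2: $G$ is simply connected.* Let $Q\subseteq\Sigma(\mathbf v)$, and take $N$ from Proposition 4.4. The group $G/N$ falls under Case 1 and is amenable. By Lemma 3.5, $\Sigma(\mathbf v)=G$.

*Case 3: $G$ is arbitrary.* Write $G=\widetilde G/D$, where $\widetilde G$ is the universal cover. The subgroup $D$ is central and finitely generated. Let $\widetilde Q$ consist of lifts of the elements of $Q$ together with a finite generating set of $D$. We check (Q1)–(Q3) for $\widetilde Q$.

Condition (Q1) is unchanged.

For (Q2), a compact quotient $\widetilde K$ of $\widetilde G$ is semisimple, so the image $D'$ of $D$ is finite. On the $D'$-invariant functions of mean zero, the gap comes from the quotient $\widetilde K/D'$ of $G$. On the orthogonal complement of the $D'$-invariant functions, it comes from the generators of the finite group $D'$.

For (Q3), suppose $\widetilde Q$ has a common fixed point in a Euclidean action of $\widetilde G$. The $D$-fixed points then form a nonempty affine subspace on which $G$ acts and $Q$ has a common fixed point. So $\widetilde G$ has a fixed point.

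By Case 2, $\widetilde Q$ is determining. Lifting test sequences from $G$ to $\widetilde G$ shows that $Q$ is determining. □

**Theorem 5.2.** *Let $G$ be a connected Lie group.*

(a) *If $G$ is perfect, it has a finite determining set.*

(b) *If $[G,G]$ is not dense, then $G$ has no countable determining set.*

*In particular, when $[G,G]$ is closed, a finite determining set exists if and only if $G$ is perfect.*

*Proof.* (a) For a basis $\{X_i\}$ of $\mathfrak g$, the elements $\exp X_i$ and $\exp\sqrt2X_i$ generate a dense subgroup. They therefore satisfy (Q1) and (Q3).

Every compact quotient of $G$ is semisimple. So all of them factor through a single compact semisimple group $K$, namely the quotient of $G$ by the closed normal subgroup generated by the radical and the noncompact simple factors of a Levi subgroup.

The group $K$ is generated by finitely many homomorphic images of $SU(2)$. By Lemma 2.5 and (2.1), $SU(2)$ has a finite determining set. The union of its images is determining in $K$, and hence satisfies (Q2). Add lifts of these elements to the set above, and apply Theorem 5.1.

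(b) There is a continuous homomorphism $\chi$ of $G$ onto the unit circle. Given a countable set $Q$, Dirichlet's approximation theorem provides integers $k_n\ge1$ with $\chi(q)^{k_n}\to1$ for all $q\in Q$. The mean of $|z^{k_n}-1|^2$ over the circle equals $2$. By dominated convergence, $\chi^{k_n}$ cannot tend to $1$ on all of $G$. □

**Corollary 5.3.** *Let $Q$ be a nonempty finite subset of a perfect connected Lie group $G$.*

(a) *If $Q$ generates a dense subgroup, it is determining if and only if it satisfies (Q2).*

(b) *If $G$ has no nontrivial compact quotient, then $Q$ is determining if and only if it satisfies (Q1).*

*Proof.* Density implies (Q1) and (Q3), which gives (a).

For (b), consider a Euclidean action of $G$. The image of its linear part has a perfect Lie algebra of skew-symmetric matrices. That image is thus compact semisimple, and hence trivial. So $G$ acts by translations, and by perfectness it acts trivially. Therefore (Q2) and (Q3) hold automatically. □

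**Remark 5.4.** We do not address whether density alone implies (Q2). Nor do we classify the nonperfect groups whose commutator subgroup is dense. Such groups are neither simply connected nor linear.

## 6. Applications and examples

### 6.1. A perturbed hybrid steepest descent method

Let $\mathcal T$ be a representation of a perfect connected Lie group $G$ on a real Hilbert space $\mathcal H$, with $\operatorname{Fix}(\mathcal T)\ne\emptyset$. Let $Q=Q^{-1}$ be a nonempty finite set satisfying (Q1)–(Q3).

Let $F$ be $\eta$-strongly monotone and $L$-Lipschitz, and let $x^*$ solve (1.1). Fix $\mu\in(0,2\eta/L^2)$ and put
$$\tau=1-\sqrt{1-\mu(2\eta-\mu L^2)}.$$
For $0<\alpha\le1$, the mapping $I-\alpha\mu F$ has Lipschitz constant at most $1-\alpha\tau$; see [19].

**Algorithm 6.1.** Choose $x_1\in\mathcal H$. For $n\ge1$, compute
$$\begin{cases}y_n=\frac12(x_n+S_Qx_n)+e_n,\\[2pt] x_{n+1}=y_n-\frac\mu nFy_n,\end{cases}$$
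where $e_n$ is the evaluation error.

**Theorem 6.2.** *In this setting, suppose $\|e_n\|\le E/n$ for all $n$, and put*
$$r=\max\{\|x_1-x^*\|,\ (E+\mu\|Fx^*\|)/\tau\}.$$

(a) *For every compact $B\subseteq G$ and every $n$,*
$$\sup_{g\in B}\|T_gx_n-x_n\|\le\frac{32\,c_B\,|Q|^{1/2}\,r}{\sqrt n}.$$

(b) *If also $n\|e_n\|\to0$, then $x_n\to x^*$ strongly.*

*Proof.* (a) Translate so that $x^*=0$. The $T_g$ are then orthogonal operators, and $W=(I+S_Q)/2$ is self-adjoint with $0\le W\le I$. From
$$\|x_{n+1}\|\le(1-\tau/n)\|x_n\|+(E+\mu\|Fx^*\|)/n,$$
we get $\|x_n\|\le r$. Since $E\le r$ and $\mu L<2$, we can write $x_{n+1}=Wx_n+d_n$ with $\|d_n\|\le5r/n$.

By (3.3), the seminorm $\mathcal E(u)=\big(|Q|^{-1}\sum_q\|T_qu-u\|^2\big)^{1/2}$ satisfies $\mathcal E(u)^2=4\langle(I-W)u,u\rangle$. The spectral theorem gives
$$\mathcal E(W^ku)\le\frac{2\|u\|}{\sqrt{k+1}}.$$
With $m=\lfloor n/2\rfloor$, we have $x_n=W^mx_{n-m}+\sum_{k=0}^{m-1}W^kd_{n-1-k}$. Hence
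$$\mathcal E(x_n)\le\frac{2r}{\sqrt{m+1}}+\frac{10r}{n}\cdot4\sqrt m\le\frac{32r}{\sqrt n}.$$
Now apply Theorem 5.1(b).

(b) By [11, Corollary 5.9], this averaged iteration converges strongly to the solution of the variational inequality over $\bigcap_{q\in Q}\operatorname{Fix}(T_q)$ whenever the steps $\alpha_n$ tend to zero, are not summable, and satisfy $\|e_n\|/\alpha_n\to0$. Here $\alpha_n=1/n$. By Theorem 5.1(b), the intersection equals $\operatorname{Fix}(\mathcal T)$. □

Part (b) uses only the equality of the fixed point sets. Part (a) bounds uncountably many residuals, uniformly over all representations, with $|Q|$ evaluations per step.

### 6.2. Spectral gaps

Recall that $Q$ is a *Kazhdan set* if there is $\varepsilon>0$ such that every unitary representation with a unit vector $v$ satisfying $\sup_{q\in Q}\|\pi(q)v-v\|<\varepsilon$ has a nonzero fixed vector.

**Corollary 6.3.** *Let $G$ be a perfect connected Lie group, and let $Q\subseteq G$ be finite and nonempty.*

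(a) *Suppose $Q$ satisfies (Q1)–(Q3), and let $U$ be a compact neighborhood of $e$. There is $c\ge1$ such that, for every unitary representation $\pi$ and every vector $v$,*
$$c^{-1}\int_U\|\pi(g)v-v\|^2dg\le\sum_{q\in Q}\|\pi(q)v-v\|^2\le c\int_U\|\pi(g)v-v\|^2dg.$$

(b) *If $G$ has property (T), then $Q$ is a Kazhdan set if and only if it satisfies (Q1)–(Q3).*

*Proof.* (a) The first inequality follows from Theorem 5.1. For the second, choose a compact neighborhood $U_0$ of $e$ with $U_0^2\subseteq U$, and apply (3.1) with both sets equal to $U_0$. Then use the Cauchy–Schwarz inequality and the fact that $Q$ lies in a power of $U_0$.

(b) If (Q1)–(Q3) hold, apply (1.3) to a compact Kazhdan set $B$. Conversely, apply the definition of a Kazhdan set to the orthogonal complement of the fixed vectors. This gives
$$\varepsilon\operatorname{dist}(v,\operatorname{Fix}\pi(G))\le\max_{q\in Q}\|\pi(q)v-v\|,$$
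so $Q$ is determining. □

### 6.3. Examples

**Example 6.4.** Let $G$ be $SL_d(\mathbb R)$ or $\mathbb R^d\rtimes SL_d(\mathbb R)$, with $d\ge2$. These groups are perfect and have no nontrivial compact quotient. The elementary matrices $I+2E_{12}$ and $I+2E_{21}$ generate a discrete free group of rank two. By Corollary 5.3(b), they form a determining set. This includes $d=2$, where neither group has property (T).

**Example 6.5.** Let $G=\mathbb R^3\rtimes SO(3)$. Take three lines parallel to the three coordinate axes, with no point common to all three. Let $Q$ consist of the rotations through $\arccos(-3/5)$ about these lines. Condition (Q1) is vacuous, and (Q2) holds by Lemma 2.5.

After choosing an origin fixed by $SO(3)$, any Euclidean action of $G$ has the form $g\cdot y=Jb_g+k_gy$, where $J$ is an equivariant linear map defined on $\mathbb R^3$. If there is no global fixed point, then $J\ne0$, so $J$ is injective. Projecting a common fixed point of $Q$ onto $J\mathbb R^3$ would then give a point on all three lines. Hence (Q3) holds, and $Q$ is determining.

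**Example 6.6.** Let $\mu_n$ be any finitely supported probability measures on $[0,\infty)$. Choose integers $k_n\ge1$ with $|e^{ik_nt}-1|\le1/n$ on the support of $\mu_n$. On complex $\ell_2$, with unit vector basis $\{u_n\}$, define
$$T_tu_n=e^{ik_nt}u_n,\qquad S_n=\int T_t\,d\mu_n(t).$$
Then $\|S_nu_n-u_n\|\le1/n$. As in Theorem 5.2(b), however, $\|T_tu_n-u_n\|\not\to0$ for some $t>0$. Thus no quadrature chosen independently of the semigroup can replace the integral means of [11, Example 3.7].

**Example 6.7.** Theorem 5.1 does not extend to all Banach spaces. Let $G$ be any nontrivial connected Lie group, acting on $C_0(G)$ by left translations. Let a finite set $Q$ generate a subgroup $\Gamma$ with word length $|\cdot|$, and choose $g_0\notin\Gamma$.

Take $\psi_n\in C_c(G)$ with $0\le\psi_n\le1$, $\psi_n(e)=1$, and $\psi_n(\gamma^{-1}g_0)=0$ whenever $|\gamma|\le n$. Put
$$f_n(x)=\max_{\gamma\in\Gamma}\,(1-|\gamma|/n)_+\,\psi_n(\gamma^{-1}x).$$
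Then $\|T_qf_n-f_n\|_\infty\le1/n$ for $q\in Q$. Since $f_n(e)=1$ and $f_n(g_0)=0$, we have $\|T_{g_0}f_n-f_n\|_\infty=1$ for every $n$.
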